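# Tracking the Maximum of a Rough, Drifting Gaussian Process

Claude

*Autonomous unpublished manuscript*

## Abstract

We study time-varying Bayesian optimization, where the objective is a Gaussian process that renews an $\varepsilon$-fraction of its variance every round. Bogunovic, Scarlett and Cevher (2016) introduced this model and asked for the largest $\alpha$ such that regret $\varepsilon^\alpha$ per round is attainable. We answer the question for Matérn kernels of every smoothness $0<\nu<2$, in every dimension $d$, with bounds that match up to logarithmic factors.

The exponent is $1/2$ for $\nu\le1$. For $1<\nu<2$ it is $\nu/(4\nu-2)$ when $d\ge2$. When $d=1$ it is strictly larger and has two further phase transitions, at $\nu=4/3$ and $\nu=8/5$. In particular, rougher objectives are *easier* to track. The upper bounds rest on counting only the changes that affect a near-tie between candidate maximizers.

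## 1 Introduction

Bayesian optimization seeks the maximum of an unknown function from noisy evaluations, under a Gaussian process (GP) prior. In applications such as sensor placement and recommendation, the function moves while it is being optimized. The standard model for this, due to Bogunovic et al. (2016), is an autoregression with drift rate $\varepsilon$. Regret is then linear in time, and the question is how fast the regret per round vanishes with $\varepsilon$.

Existing bounds are far apart. Bogunovic et al. proved a lower bound of order $\varepsilon$ for twice differentiable objectives. Their upper bound is $\tilde O(\varepsilon^{1/6})$ for the squared exponential kernel, with smaller exponents for Matérn kernels with $\nu>2$. Mandl and Kekkonen (2026) improved the squared exponential rate to $\tilde O(\varepsilon^{1/4})$. These analyses bound the average regret by the square root of the maximum information gain per round. They cannot go below $\varepsilon^{1/4}$, because repeating a single query already collects order $\sqrt\varepsilon$ nats per round (Bardou and Thiran, 2025; Mandl and Kekkonen, 2026).

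We consider Matérn kernels with $0<\nu<2$, which include the common choices $\nu=1/2$ and $\nu=3/2$. Their sample paths have no quadratic expansion at the maximum.

Our first result is a lower bound that combines three obstacles. No direction in function space can be estimated perfectly. The maximizer keeps entering regions whose fine structure is unknown. And the slope near the maximizer is expensive to measure.

To match this bound, we use the fact that most of the drift is harmless. A change matters only when it can reorder two nearly optimal points. We call such a pair a *near-tie*, and we bound how often near-ties occur at each accuracy and each distance.

Our main result is an algorithm that attains the lower bound for all $0<\nu<2$ and all $d$. Every one of the resulting exponents exceeds $1/3$.

### 1.1 Other Related Work

**Stationary Bayesian Optimization.** Information-gain analysis originates with Srinivas et al. (2010). Regret of order $\sqrt T$, up to logarithms, was shown by Scarlett (2018) for smooth priors on an interval, by Wang et al. (2022) for Brownian motion, and by Iwazaki (2025) for sufficiently smooth priors in any dimension. Grill et al. (2018) count the near-optimal points of Brownian motion. Our Lemma 3 uses the counting argument of Cai et al. (2021) and the low-rank approximation argument of Vakili et al. (2021). Comparing two shifted copies of a prior sample, as in Appendix D.3, follows Scarlett (2018).

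**Non-Stationary and Comparison-Based Bandits.** Slivkins and Upfal (2008) study finitely many arms with Brownian drift, and Min and Russo (2023) bound regret through the entropy rate of the optimal action. Randomly scheduled exploration at many scales is due to Auer et al. (2019) and Chen et al. (2019). Suk and Kpotufe (2023) balance such a schedule against a nonparametric exploration cost and match the bin width to the target accuracy. We use both of these devices. Playing the most uncertain pair of plausible maximizers is a rule from dueling bandits (Saha, 2021). Kirschner and Krause (2021) use paired queries to cancel a common drift.

**Maximizers of Random Functions.** Our bound on near-ties is a continuous relative of the isolation lemma (Mulmuley et al., 1987). The maximizers of a rough function under linear tilts have been studied in connection with the Burgers equation (Sinai, 1992; Molchan, 2017). We use no results from these works.

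## 2 Problem Formulation

### 2.1 Bayesian Optimization with Drifting Rewards

Let $\mathcal X=[0,1]^d$, let $g_1,g_2,\dots$ be independent draws from $\mathrm{GP}(0,k)$, and put $\rho=\sqrt{1-\varepsilon}$. The reward functions are
$$f_1=g_1,\qquad f_{t+1}=\rho f_t+\sqrt\varepsilon\,g_{t+1}.$$
In round $t$, a possibly randomized policy $\pi$ chooses $x_t\in\mathcal X$ based on the past. It observes $y_t=f_t(x_t)+\xi_t$, with independent noise $\xi_t\sim N(0,\sigma^2)$, $\sigma>0$. The policy knows $k$, $\sigma$ and $\varepsilon$.

**Definition 1 (Regret).** The *gap* of $x$ is $\delta_t(x)=\max f_t-f_t(x)$, and
$$\mathrm{Reg}_T(\pi)=\mathbb E\sum_{t\le T}\delta_t(x_t).$$
A point $x$ is *$\eta$-optimal* for $f$ if $f(x)\ge\max f-\eta$.

We write $\mu_t(x)$ for the posterior mean of $f_t(x)$, and $\mathrm{sd}_t(\cdot)$ for posterior standard deviation, both before $y_t$ is seen. The posterior is Gaussian and is given by the same formulas as if the realized queries had been fixed in advance. Thus $\mathrm{sd}_t(U)$ is the $L^2$ distance from $U$ to the span of $y_1,\dots,y_{t-1}$ in this *fixed-design model*.

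### 2.2 Rough Matérn Priors

**Assumption 1.** The kernel is stationary, with $k(x,x)=1$ and spectral density proportional to $(2\nu/\ell_0^2+|\omega|^2)^{-\nu-d/2}$, where $0<\nu<2$ and $\ell_0>0$.

**Notation.** We set
$$a=\min(\nu,1),\qquad \gamma=\nu-1,\qquad L=\log^2(1/\varepsilon).$$
Constants $C,c,c_1,c_2,\dots$ depend only on $(\nu,d,\ell_0,\sigma)$, and $\varepsilon$ is always small enough in terms of these. We write $A\lesssim B$ for $A\le L^CB$. A quantity is *negligible*, written $\mathrm{negl}$, if it is uniformly $O(\varepsilon^p)$ for every $p$. A sum of $\mathrm{poly}(1/\varepsilon)$ negligible terms is negligible.

### 2.3 Cells and Scales

A number is *dyadic* if it is an integer power of $2$. For dyadic $r\le1$, the *$r$-cells* are the cubes of side $r$ in the usual nested partitions of $\mathcal X$.

**Definition 2 (Resolution and Scale).** For an accuracy $h\in[\varepsilon,1]$, let $r_h$ be the dyadic number with $r_h^\nu\le h<(2r_h)^\nu$. At accuracy $h$, the *scale* of a pair $(x,x')$ is the smallest dyadic $D\ge r_h$ with $|x-x'|\le2D$.

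Every scale satisfies $h/D^\nu\le4$ and $D\le\sqrt d$.

## 3 Results Overview

### 3.1 Lower Bounds

Define
$$
\alpha=\alpha(\nu,d)=\begin{cases}
1/2,&0<\nu\le1,\\[2pt]
\dfrac{\nu}{4\nu-2},&1<\nu<2,\ d\ge2,\\[6pt]
\min\Big\{\dfrac{\nu}{3\nu-1},\ \dfrac{4-\nu}{6},\ \dfrac{\nu}{5\nu-4}\Big\},&1<\nu<2,\ d=1.
\end{cases}
$$

| Smoothness | $d=1$ | $d\ge2$ |
|---|---|---|
| $0<\nu\le1$ | $1/2$ | $1/2$ |
| $1<\nu\le4/3$ | $\nu/(3\nu-1)$ | $\nu/(4\nu-2)$ |
| $4/3\le\nu\le8/5$ | $(4-\nu)/6$ | $\nu/(4\nu-2)$ |
| $8/5\le\nu<2$ | $\nu/(5\nu-4)$ | $\nu/(4\nu-2)$ |

*Table 1: The optimal exponent $\alpha$. Bounds through the maximum information gain cannot give an exponent above $1/4$.*

**Theorem 1 (Lower Bound).** For every policy $\pi$ and every $T\ge1/\varepsilon$,
$$\mathrm{Reg}_T(\pi)\gtrsim T\varepsilon^{\alpha}.$$

The proof is in Appendix D.

### 3.2 The Changes that Matter: Near-Ties

**Definition 3 (Near-Tie).** An ordered pair $(B,B')$ of $r_h$-cells is an *$(h,D)$-near-tie* in round $t$ if there are $x\in B$ and $x'\in B'$ that have scale $D$ and are both $5Lh$-optimal for $f_t$.

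Over $n$ rounds, the function changes by about $\sqrt{\varepsilon n}$. The next result, proved in Appendix B, counts the distinct near-ties seen during that time.

**Proposition 2 (Near-Ties Are Few).** Let $h\in[\varepsilon,1]$, let $D$ be a scale, and consider a time interval of real length $n\ge0$ with $S:=\sqrt{\varepsilon n}\le h/D^\nu$. The expected number of cell pairs that are an $(h,D)$-near-tie in some round of the interval is
$$\lesssim\frac h{D^\nu}\Big(1+\frac{SD}h\Big)^d.$$

### 3.3 Main Result: Matching Upper Bounds

**Theorem 3.** For every $T\ge1/\varepsilon$, the policy of Section 4 satisfies
$$\mathrm{Reg}_T\lesssim T\varepsilon^\alpha.$$

The proof is in Appendix C. The policy does not need to know $T$.

**Corollary 4.** Uniformly over $T\ge1/\varepsilon$, the optimal regret per round is $\varepsilon^{\alpha(\nu,d)}$ up to powers of $\log(1/\varepsilon)$. For Matérn-$1/2$ it is $\varepsilon^{1/2}$. For Matérn-$3/2$ it is $\varepsilon^{5/12}$ on an interval and $\varepsilon^{3/8}$ in every higher dimension.

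## 4 Algorithm

The algorithm runs in *steps* of five rounds, and we identify a step with its first round $t$. Let $G\subset\mathcal X$ be the regular grid of mesh $1/\lceil\sqrt d\,\varepsilon^{-1/a}\rceil$, and write $\sigma_t(x,y)=\mathrm{sd}_t(f_t(x)-f_t(y))$.

**Slope Probes.** Probes are used only when $d=1$ and $\nu>1$. For a dyadic interval $I=[p,q]$, let
$$\partial_If=\frac{f(q)-f(p)}{q-p},\qquad b_If=\partial_If-\partial_{I^+}f,$$
where $I^+$ is the parent of $I$. For $I=[0,1]$, set $b_I=\partial_I$ and $I^+=I$. To *probe* $I$ is to query the endpoints and the midpoint of $I^+$. Note that $b_If$ is a combination of these three values with coefficients $O(1/|I|)$.

If $I_R(x)$ denotes the dyadic interval of length $R$ containing $x$, then
$$\partial_{I_{R_0}(x)}f=\sum_{R_0\le R\le1}b_{I_R(x)}f,\tag{1}$$
where the sum is over dyadic $R$.

**Algorithm 1 (Compare and Probe).** At each step $t=1,6,11,\dots$:

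1. Form the set of plausible maximizers
$$P_t=\{x\in G:\ \mu_t(y)-\mu_t(x)\le L\sigma_t(x,y)\text{ for all }y\in G\}.$$
2. Choose $(x,x')\in P_t^2$ maximizing $\sigma_t(x,x')$, and call the maximum the *width* $w_t$. Query $x_t=x$ and $x_{t+1}=x'$.
3. If $d=1$, $\nu>1$ and $x\ne x'$, draw at most one dyadic $R\in[|x-x'|/2,\,1]$, choosing $R$ with probability
$$p_R=\frac1{2L}\min\Big\{\frac{w_t}{R^\nu},\ \frac{|x-x'|}R\Big\}.$$
4. If some $R$ was drawn, probe $I_R(x)$. Otherwise, query $x$ three more times.

The set $P_t$ is nonempty because it contains the maximizer of $\mu_t$ on $G$. Line 3 is well defined because each $p_R\le1/L$ and there are at most $L$ values of $R$.

## 5 Key Technical Highlights of Analysis

This section is informal and ignores logarithms.

**• Roughness Separates the Maximum.** Adding a bump of width $D$ and height $D^\nu$ hardly changes the prior probability of an event. Raising one side of a near-tie in increments of $h$ therefore produces $D^\nu/h$ nearly disjoint events, each about as likely as the near-tie. So a near-tie has probability at most $h/D^\nu$.

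**• Each Near-Tie Is Either Endured or Resolved.** Enduring all $(h,D)$-near-ties costs $h^2/D^\nu$ per round. Resolving one takes $h^{-2}$ comparisons, and the answer stays valid for $h^2/(\varepsilon D^{2a})$ rounds. This costs $\varepsilon D^{2a-\nu}/h^2$ per round. The algorithm pays the smaller amount, which is at most $\sqrt\varepsilon\,D^{a-\nu}$. This calculation covers $\nu\le1$ and $d\ge2$.

**• On a Line, Near-Ties Recur.** For $\nu>1$, the drift looks locally like a randomly moving tilt. When $d=1$, the tilt keeps returning to earlier values: the count in Proposition 2 grows like $\sqrt n$. Old comparisons can then be reused, provided the current tilt is known.

**• A Balanced Probe Schedule.** The tilt can be cheaper to measure at distant, suboptimal points. A probe at distance $R$ costs about $R^\nu$. Scheduling it with probability $w_t/R^\nu$ keeps the expected cost of each scale at $w_t$, which the step pays anyway. The second term in $p_R$ protects against steep slopes at a boundary maximizer.

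**• Small Regret Requires a Small Gradient.** For $\nu>1$, a nearly optimal interior query has a small gradient. A policy can arrange this only where it has sampled heavily. But the gradient at an earlier query performs a $d$-dimensional random walk, so few earlier queries still have a small gradient. The time this walk spends near zero depends on $d$ only through $\min(d,2)$, and hence so does $\alpha$.

## 6 Conclusion

We have determined the optimal regret exponent of time-varying Bayesian optimization for all Matérn kernels with $\nu<2$. It decreases from $1/2$ to $1/3$ as $\nu$ goes from $1$ to $2$, along one curve on the line and another in higher dimensions. We have not optimized logarithmic factors, and we do not treat $\nu\ge2$. A natural next question is whether the same rates are attainable when $\varepsilon$ and $\nu$ are unknown.

## A Useful Lemmas

Throughout, $g$ denotes a draw from $\mathrm{GP}(0,k)$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

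### A.1 Standard Facts about the Prior

**Fact 1 (Increments).** Integrating the spectral density gives
$$\|g(x)-g(y)\|_2\le C|x-y|^a\log^{1/2}(e+1/|x-y|).$$
If $\nu>1$, then $g$ is continuously differentiable, $\nabla g(x)\sim N(0,cI)$, and $\|\nabla g(x)-\nabla g(y)\|_2\le C|x-y|^\gamma$. In particular, $\|b_Ig\|_2\le C|I|^\gamma$. Finally, $f_t-f_\tau$ has the law of $g$ multiplied by a factor of at most $\sqrt{2\varepsilon|t-\tau|}$.

**Fact 2 (Regular Paths).** Call $g$ *regular* if, for all $x,y$,
$$|g(x)-g(y)|\le L(|x-y|^a+\varepsilon),$$
and, when $\nu>1$, also
$$|\nabla g(x)|\le L,\qquad|\nabla g(x)-\nabla g(y)|\le L(|x-y|^\gamma+\varepsilon).$$
Then $g$ is regular except with negligible probability. This follows from Fact 1 by applying Dudley's bound and the Borell–TIS inequality (Adler and Taylor, 2007) at each of $O(\log(1/\varepsilon))$ dyadic distances.

**Fact 3 (Cameron–Martin Space).** The reproducing kernel Hilbert space $\mathcal H$ of $k$ is the restriction to $\mathcal X$ of the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm (Wendland, 2005). Consequently:

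- For fixed $\chi\in C_c^\infty(\mathbb R^d)$, any $z$ and any $R\le\sqrt d$, we have $\|\chi((\cdot-z)/R)\|_{\mathcal H}\le CR^{-\nu}$.
- An affine function has norm at most $C$ times the size of its coefficients.
- $\mathcal H$ is dense in $C(\mathcal X)$, so $g$ has full support (Bogachev, 1998).

Also, $|\psi(x)|\le\|\psi\|_{\mathcal H}$ because $k(x,x)=1$.

Call a function *interior* if all its $1$-optimal points lie in $[1/4,3/4]^d$. By full support, $g$ is interior with a constant probability $p_0>0$.

We fix a smooth $\varphi:\mathbb R^d\to[0,1]$ with $\varphi(y)=1$ for $|y|\le1$ and $\varphi(y)=0$ for $|y|\ge2$. We write $\varphi_{z,R}=\varphi((\cdot-z)/R)$.

**Fact 4 (Shifting a Trajectory).** The Cameron–Martin norm for $(f_1,\dots,f_t)$ is
$$\|u\|^2=\|u_1\|_{\mathcal H}^2+\varepsilon^{-1}\sum_{\tau<t}\|u_{\tau+1}-\rho u_\tau\|_{\mathcal H}^2.$$
For $\psi\in\mathcal H$ and an integer $1\le n<t$, direct substitution shows:

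- The shift $u_\tau=\rho^{t-\tau}\psi$ has norm $\|\psi\|_{\mathcal H}$.
- The *ramp* $u_\tau=q_\tau\psi$, with $q_\tau=\rho^{t-\tau}\big(1-\frac{t-\tau}n\big)_+$, has norm at most $\|\psi\|_{\mathcal H}/\sqrt{\varepsilon n}$.

### A.2 Change of Measure and Posterior Variance

**Lemma 1 (Small Shifts).** Let $W$ be a centered Gaussian element, and let $u$ be deterministic with Cameron–Martin norm at most $1/L$. For every measurable set $A$,
$$\mathbb P(W+u\in A)\le3\,\mathbb P(W\in A)+\mathrm{negl}.$$

*Proof.* By the Cameron–Martin formula, the log-likelihood ratio is $N(\|u\|^2/2,\|u\|^2)$ under the law of $W+u$. It exceeds $1$ with probability at most $e^{-L^2/8}$. Otherwise the ratio is at most $e$. ∎

**Lemma 2 (Posterior Variance).** Let $1\le n<t$ and $\psi\in\mathcal H$. Let $\ell$ be a linear combination of point evaluations or, if $\nu>1$, a partial derivative at a point. Both $\psi$ and $\ell$ may depend on the history and on $x_t$. Then
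$$\mathrm{sd}_t(\ell f_t)^2\ge\frac{(\ell\psi)^2}{\|\psi\|_{\mathcal H}^2/(\varepsilon n)+\sigma^{-2}\sum_{\tau=t-n}^{t-1}\psi(x_\tau)^2}.$$

*Proof.* Work in the fixed-design model, and let $u$ be the ramp of Fact 4. Let $U$ be the centered Gaussian variable with $\mathrm{Cov}(U,f_\tau(x))=u_\tau(x)$ and variance $\|u\|^2$. Set
$$W=U-\sigma^{-2}\sum_{\tau<t}u_\tau(x_\tau)\xi_\tau.$$
Then $W$ is uncorrelated with $y_1,\dots,y_{t-1}$, and $\mathrm{Cov}(W,\ell f_t)=\ell\psi$. Its variance is at most the stated denominator. Apply Cauchy–Schwarz to $W$ and the prediction error of $\ell f_t$. ∎

### A.3 Repeated Comparisons Reduce the Width

**Lemma 3 (Saturation).** There is a constant $c_2$ such that the following holds in the fixed-design model. Let $\sqrt\varepsilon L^{c_2}\le h\le1$. Let $J$ be a set of $N=\lceil L^{c_2}/h^2\rceil$ steps whose pairs $(x_t,x_{t+1})$ lie in one product $B\times B'$ of $r_h$-cells. Let $g$ be one of the functions $f_\tau$, let $Z$ be either $0$ or $\partial_Ig$ for a dyadic interval $I$, and put
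$$V_t=g(x_t)-g(x_{t+1})-\lambda_tZ$$
for scalars $|\lambda_t|\le1$. Suppose that for each $t\in J$,
$$f_t(x_t)-f_t(x_{t+1})=V_t+m_t+e_t,$$
where $m_t\in\mathrm{span}(y_1,\dots,y_{t-1})$ and $\|e_t\|_2\le hL^{-c_2}$. Then $w_t\le h$ for some $t\in J$.

*Proof.* Cut each of $B$ and $B'$ into $\lceil L^{3/\nu}\rceil^d$ equal cubes. On each cube, approximate $g$ by its value at the center if $\nu\le1$, and by its first-order Taylor polynomial if $\nu>1$. By Fact 1, the pointwise $L^2$ error is at most $h/L^2$. Hence $V_t=U_t+E_t$, where $\|E_t\|_2\le h/L$ and the $U_t$ span a space of dimension $p\lesssim1$ that does not depend on $c_2$.

Let $\xi'_t=\xi_t-\xi_{t+1}$, and let $v_t$ be the variance of $V_t$ given $\{V_\tau+\xi'_\tau:\tau\in J,\ \tau<t\}$. We use $\mathrm{Cov}(V)\preceq2\,\mathrm{Cov}(U)+2\,\mathrm{Cov}(E)$, together with $\log\det(I+A+A')\le\log\det(I+A)+\mathrm{tr}A'$ for positive semidefinite $A,A'$. These give
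$$\sum_{t\in J}\log\Big(1+\frac{v_t}{2\sigma^2}\Big)=\log\det\Big(I+\frac{\mathrm{Cov}(V)}{2\sigma^2}\Big)\le p\log(1+CN)+\frac{CNh^2}{L^2}.$$
If every $v_t$ exceeded $h^2/4$, the left side would be at least $cNh^2$. This is impossible for large $c_2$.

So there are $t\in J$ and weights $\beta_\tau$, indexed by earlier steps of $J$, with
$$\Big\|V_t-\sum_\tau\beta_\tau(V_\tau+\xi'_\tau)\Big\|_2\le h/2.$$
The noise is independent of $V$, so $\sum\beta_\tau^2\le Ch^2$. Hence $\sum|\beta_\tau|\le CL^{c_2/2}$.

The observable $Y_\tau=y_\tau-y_{\tau+1}-m_\tau$ differs from $V_\tau+\xi'_\tau$ by $e_\tau+(f_\tau-f_{\tau+1})(x_{\tau+1})$, which has norm at most $3hL^{-c_2}$. Therefore $m_t+\sum\beta_\tau Y_\tau$ predicts $f_t(x_t)-f_t(x_{t+1})$ with error at most $h/2+ChL^{-c_2/2}\le h$. ∎

## B Proof of the Near-Tie Bound (Proposition 2)

### B.1 Near-Ties of a Single Function

Fix $h\in[\varepsilon,1]$ and a scale $D$. Put $\eta=L^2h$ and $\kappa=L^{-3}h/D^\nu\le4L^{-3}$, and define
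$$A(f)=\{x:\ f(y)\le f(x)+\eta+\kappa|x-y|^\nu\text{ for all }y\in\mathcal X\}.$$

**Lemma 4.** There is a constant $c_1$ such that the following holds for every deterministic $u$ with $\|u\|_{\mathcal H}\le1/(2L)$. The expected number of pairs $(B,B')$ of $r_h$-cells containing points $x\in B$ and $x'\in B'$ of scale $D$, both in $A(g+u)$, is at most $L^{c_1}h/D^\nu$.

*Proof.* Let $\bar r$ be the smallest dyadic number with $\bar r^\nu\ge L^3\eta$, so that $\bar r\lesssim r_h$. If $\bar r>1$, there are $\lesssim1$ cells and $h/D^\nu\gtrsim1$, so the claim is trivial. Otherwise it suffices to count pairs of $\bar r$-cells. Their diameter is $\Delta=\sqrt d\,\bar r$.

Fix such cells $B,B'$, with centers $z,z'$. Let $E_{B,B'}$ be the event that they contain points $x,x'$ as in the statement. We construct deterministic shifts that carry the events $E_{B,B'}$ into sets of bounded overlap.

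*Removing the distance-dependent slack.* Let $\psi_z=\sum_RR^\nu\varphi_{z,R}$, summed over $R=2^j\Delta\le\sqrt d$ with $j\ge0$. By Fact 3, $\|\psi_z\|_{\mathcal H}\le L$. For $x\in B$ and any $y$,
$$0\le\psi_z(x)-\psi_z(y)\le C|y-z|^\nu.$$
If $|y-z|\ge2\Delta$, the term with $2R\le|y-z|<4R$ also gives
$$\psi_z(x)-\psi_z(y)\ge(|x-y|/5)^\nu\ge|x-y|^\nu/25.$$

Put $F=g+u+25\kappa\psi_z$, and note that $\kappa\Delta^\nu\le C\eta$ and $\kappa D^\nu\le\eta$. On $E_{B,B'}$, the two displays show that $x$ is $C\eta$-optimal for $F$ and that $F(x')\ge F(x)-C\eta$. So both points are $\eta_1$-optimal for $F$, where $\eta_1$ is a constant multiple of $\eta$.

*The case $D<100\Delta$.* On $E_{B,B'}$, all maximizers of $F+2\eta_1\varphi_{z,\Delta}$ lie within $2\Delta$ of $z$. The total shift from $g$ has norm at most $1/L$. By Lemma 1,
$$\mathbb P(E_{B,B'})\le3\,\mathbb P(\text{all maximizers of $g$ lie within $2\Delta$ of }z)+\mathrm{negl}.$$
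The right side sums to $O(1)$ over $B$, and each $B$ has $O(1)$ possible partners $B'$. This suffices, because $h/D^\nu\gtrsim1$ in this case.

*The case $D\ge100\Delta$.* Now $|x-x'|>D$. Let $m=\lceil D^\nu/(L^3\eta)\rceil$. For $l=2,\dots,m+1$, set
$$F_l=F+2\eta_1(\varphi_{z,\Delta}+\varphi_{z',\Delta})+l\eta_1\varphi_{z,D/4}.$$
The shift $F_l-g$ has norm at most
$$\frac1{2L}+25\kappa L+C\eta\Delta^{-\nu}+C(m+1)\eta D^{-\nu}\le\frac1L.$$

Let $W$ be the open ball of radius $D/2$ around $z$, and let $F^*=\max F$. On $E_{B,B'}$:

- Inside $W$, the supremum of $F_l$ lies in $F^*+[(l+1)\eta_1,(l+2)\eta_1]$. At distance $2\Delta$ or more from $z$, we have $F_l\le F^*+l\eta_1$.
- Outside $W$, the maximum of $F_l$ lies in $F^*+[\eta_1,2\eta_1]$. At distance $2\Delta$ or more from $z'$, we have $F_l\le F^*$.

Hence $F_l$ belongs to the set $\mathcal F_{B,B',l}$ of functions such that:

1. all global maximizers are within $2\Delta$ of $z$;
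2. all maximizers over $\mathcal X\setminus W$ are within $2\Delta$ of $z'$;
3. the two maxima differ by an amount in $[(l-1)\eta_1,(l+1)\eta_1]$.

Any given function lies in $O(1)$ of these sets. Indeed, property 1 leaves $O(1)$ choices of $B$, and $B$ determines $W$. Properties 2 and 3 then leave $O(1)$ choices of $B'$ and $l$. By Lemma 1,
$$m\sum_{B,B'}\mathbb P(E_{B,B'})\le3\sum_{B,B',l}\mathbb P(g\in\mathcal F_{B,B',l})+\mathrm{negl}\le C.$$
Since $1/m\le L^5h/D^\nu$, the lemma follows. ∎

In particular, for $h\in[\varepsilon,1]$, any dyadic $D$, and $\|u\|_{\mathcal H}\le1/(2L)$,
$$\mathbb P\big(g+u\text{ has two $L^2h$-optimal points at distance in }(D,2D]\big)\le L^{c_1}h/D^\nu.\tag{2}$$
When $D<r_h$, this holds because the right side exceeds $1$.

**Lemma 5 (Growth).** Let $\kappa_0=L^{-c_1-1}$. With probability at least $1-1/L$, every maximizer $x^*$ of $g$ satisfies
$$g(x^*)-g(x)\ge\kappa_0|x-x^*|^\nu\quad\text{whenever }|x-x^*|\ge\varepsilon^{1/3}.$$

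*Proof.* Apply (2) with $h=L^{-c_1-2}D^\nu$ to each of the at most $L$ dyadic values $D\in[\varepsilon^{1/3}/2,\sqrt d]$. ∎

### B.2 Near-Ties over a Time Interval

Cut the interval into $\lceil L^{12}\rceil$ equal pieces. It suffices to treat one piece, with first round $t_0$. For each round $t$ in it, we can write
$$f_t=\rho^{t-t_0}\big(f_{t_0}+s_tg^{(t)}\big),$$
with $\rho^{t-t_0}\ge1/2$, $s_t\le2SL^{-6}$ and $g^{(t)}\sim\mathrm{GP}(0,k)$. We may assume that all the $g^{(t)}$ are regular, since the complementary event contributes a negligible amount to the expected count.

Let $x,x'$ witness a near-tie in round $t$. They are $10Lh$-optimal for $f_{t_0}+s_tg^{(t)}$.

If $\nu\le1$, regularity and $s_tL\le\kappa$ give $x,x'\in A(f_{t_0})$. Lemma 4 then finishes the proof.

If $\nu>1$, let $\lambda$ be a point of the lattice $L^{-4}(h/D)\mathbb Z^d$ nearest to $s_t\nabla g^{(t)}(x)$. Since $s_tL((2D)^\gamma+\varepsilon)\le CL^{-5}h/D$, regularity gives
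$$|\lambda-s_t\nabla g^{(t)}(v)|\le CL^{-4}h/D\qquad\text{for both }v\in\{x,x'\}.$$
For either $v$ and every $y$, it follows that
$$\big|s_t(g^{(t)}(y)-g^{(t)}(v))-\langle\lambda,y-v\rangle\big|\le CL^{-4}h\frac{|y-v|}D+s_tL\big(|y-v|^\nu+\sqrt d\,\varepsilon\big)\le h+\kappa|y-v|^\nu.$$
The last step uses $b\le1+b^\nu$ for $b\ge0$. Thus $x,x'\in A(f_{t_0}+\langle\lambda,\cdot\rangle)$.

Finally, $|\lambda|\le2s_tL\le4SL^{-5}$. So $\lambda$ ranges over a deterministic set of $\lesssim(1+SD/h)^d$ values, and each gives a shift of norm at most $1/(2L)$. Summing Lemma 4 over these values proves Proposition 2. ∎

## C Proof of the Regret Upper Bound (Theorem 3)

### C.1 Decomposing the Regret

Call step $t$ *valid* if $f_t$ is regular and
$$|f_t(x)-f_t(y)-\mu_t(x)+\mu_t(y)|\le L\sigma_t(x,y)\quad\text{for all }x,y\in G.$$
Each step is invalid with negligible probability. By Cauchy–Schwarz, invalid steps contribute $T\cdot\mathrm{negl}$ to the regret. Replacing $\delta_{t+i}$ by $\delta_t$, for $i\le4$, changes the expected regret of a step by $O(\sqrt\varepsilon)$.

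On a valid step, the maximizer $x^*$ of $f_t$ on $G$ belongs to $P_t$. Every $x\in P_t$ therefore satisfies
$$f_t(x^*)-f_t(x)\le2L\sigma_t(x,x^*)\le2Lw_t,\qquad\text{so}\qquad\delta_t(x)\le2L(w_t+\varepsilon).\tag{3}$$

Next consider a probe of length $R$ on a valid step with pair $(x,x')$. By (3) and the mean value theorem, $|f_t'|\le2Lw_t/|x-x'|$ at some point between $x$ and $x'$. Both $x'$ and each probe point $y$ are within $2R$ of $x$. By regularity,
$$|f_t(y)-f_t(x)|\lesssim\frac{Rw_t}{|x-x'|}+R^\nu+\varepsilon.$$
Multiplying by $p_R$ and summing over $R$ gives an expected extra cost $\lesssim w_t+\varepsilon$. Altogether,
$$\mathrm{Reg}_T\lesssim T\sqrt\varepsilon+\mathbb E\sum_{\text{valid steps }t\le T}w_t.$$

Let $h_0=\varepsilon^\alpha L^{c_2+2}\ge\sqrt\varepsilon L^{c_2+2}$. Steps with $w_t\le2h_0$ contribute $\lesssim T\varepsilon^\alpha$.

Assign every other valid step to a *class* $(h,D)$. Here $h\in[h_0,1]$ is the dyadic number with $h<w_t\le2h$, and $D$ is the scale of $(x_t,x_{t+1})$ at accuracy $h$. By (3), the two cells of such a step form an $(h,D)$-near-tie.

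There are $\lesssim1$ classes. It therefore suffices to show, for each class, that
$$\mathrm{cost}:=\frac hT\,\mathbb E[\text{number of steps in the class}]\lesssim\varepsilon^\alpha.$$

Below we partition time into *windows* of a real length $n\le1/\varepsilon\le T$. There are at most $2T/n$ of them, and a step belongs to the window containing its first round. A (window, cell pair) combination is *active* if it contains a step of the class.

### C.2 Two Bounds That Do Not Use Probes

Applying Proposition 2 to single rounds gives
$$\mathrm{cost}\lesssim K_0:=h^2/D^\nu.$$

Next take windows with $S=\sqrt{\varepsilon n}=hD^{-a}L^{-c_2-1}$. This is at most $1$, $h/D^\nu$ and $h/D$. By Proposition 2, the expected number of active combinations is $\lesssim(T/n)\,h/D^\nu$.

In a window with first round $t_0$, apply Lemma 3 with $g=f_{t_0}$ and $Z=m_t=0$. Its hypothesis holds because Fact 1 gives
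$$\|e_t\|_2\le CSD^a\log^{1/2}(1/\varepsilon)\le hL^{-c_2}.$$
Steps of the class have $w_t>h$, so each combination contains $\lesssim h^{-2}$ of them. Hence
$$\mathrm{cost}\lesssim K_1:=\varepsilon D^{2a-\nu}/h^2.$$

Combining the two bounds,
$$\mathrm{cost}\lesssim\sqrt{K_0K_1}=\sqrt\varepsilon\,D^{a-\nu}.\tag{4}$$

If $\nu\le1$, the right side is $\sqrt\varepsilon$. If $\nu>1$ and $d\ge2$, then $D^\nu\ge h_0/4$ gives $\mathrm{cost}\lesssim\varepsilon^{1/2-\alpha\gamma/\nu}=\varepsilon^\alpha$. This proves Theorem 3 in both cases.

### C.3 The Effect of Probes

Now let $d=1$ and $\nu>1$. Put $s=h/D\le4D^\gamma$, so that $K_0=s^2D^{1-\gamma}$.

**Lemma 6.** For every dyadic $R_0\in[D,1]$,
$$\mathrm{cost}\lesssim\frac{\varepsilon R_0^\gamma}{s^2D^{1+\gamma}}+\sum_{R_0\le R\le1}\frac{\varepsilon R^{2\gamma-1}}{s^3D^\gamma}.$$

*Proof.* For each dyadic $R\in[R_0,1]$, define *$R$-windows* of length $n_R$ by
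$$S_R=\sqrt{\varepsilon n_R}=sR^{-\gamma}L^{-c_2-2}\le\min\{1,h/D^\nu\}.$$
By Proposition 2, the expected number of active ($R$-window, cell pair) combinations is
$$\lesssim\frac T{n_R}\cdot\frac s{D^\gamma}\Big(1+\frac{S_R}s\Big)\lesssim Q_R:=\frac{T\varepsilon R^\gamma}{sD^\gamma}.$$
Call a step of the class *$R$-uncertain* if
$$|x_t-x_{t+1}|\;\mathrm{sd}_t\big(b_{I_R(x_t)}f_t\big)>hL^{-c_2-1}.$$

*Uncertain steps.* Fix an $R$-window and a cell pair. Since $R\ge r_h$, the pair determines $I=I_R(x_t)$. Suppose that $I$ was probed in $M$ earlier steps of this window. Averaging those measurements estimates $b_If_t$, in the fixed-design model, with error at most
$$\frac C{R\sqrt M}+\frac{C\sqrt\varepsilon}R+CS_RR^\gamma.$$
The three terms come from noise, drift within a step, and drift within the window.

The last two terms are at most $CsL^{-c_2-2}$, since $R\ge D$ and $h\ge h_0$. So is the first, once $M\ge M_R:=\lceil L^{2c_2+4}/(Rs)^2\rceil$. As $|x_t-x_{t+1}|\le2D$, the step is then not $R$-uncertain. Thus each combination contains at most $M_R$ steps that are $R$-uncertain and draw $R$.

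Since $\|b_Ig\|_2\le CR^\gamma$, an $R$-uncertain step has $|x_t-x_{t+1}|\gtrsim h/R^\gamma$. It also has $w_t>h$ and $R\ge|x_t-x_{t+1}|/2$. So it draws $R$ with probability $p_R\gtrsim h/R^\nu$, conditionally on the history and on $f_t$.

The expected number of $R$-uncertain steps is therefore $\lesssim(R^\nu/h)M_RQ_R$. Multiplying by $h/T$ gives the term indexed by $R$.

*The remaining steps.* These steps are not $R$-uncertain for any $R\in[R_0,1]$. Fix a cell pair and an $R_0$-window with first round $t_0$, and let $I=I_{R_0}(x_t)$. We apply Lemma 3 with
$$g=f_{t_0},\qquad Z=\partial_Ig,\qquad\lambda_t=x_t-x_{t+1},\qquad m_t=\lambda_t\,\partial_I\mu_t.$$
Writing $\ell_tf=f(x_t)-f(x_{t+1})-\lambda_t\partial_If$, the error is
$$e_t=\lambda_t\,\partial_I(f_t-\mu_t)+\ell_t(f_t-f_{t_0}).$$

By (1), which has at most $L/2$ terms, the first part has norm at most $hL^{-c_2}/2$. For the second part, $\ell_tg$ is $\lambda_t$ times a difference of two averages of $g'$ over points within $O(R_0)$ of each other. By Fact 1, the second part has norm at most $CS_{R_0}DR_0^\gamma\le hL^{-c_2}/2$.

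So Lemma 3 applies, and each combination contains $\lesssim h^{-2}$ remaining steps. Their cost is $\lesssim Q_{R_0}/(Th)$, which is the first term of the claim. ∎

### C.4 Optimizing over Classes in Dimension One

Suppose first that $s\le D$. If $D\le\varepsilon^{1/6}$, use $K_0\le D^{3-\gamma}$. Otherwise use (4). In both cases,
$$\mathrm{cost}\lesssim\varepsilon^{(4-\nu)/6}\le\varepsilon^\alpha.$$

Now suppose that $s>D$. Define $R$ by $s=DR^{\gamma-1}$, so that $cD\le R\le1$. Choose a dyadic $R_0\in[D,1]$ within a constant factor of $R$. The first term in Lemma 6 is then comparable to the summand at $R_0$, and the largest summand is at $R_0$ or at $1$. Thus
$$\mathrm{cost}\lesssim K_2:=\varepsilon D^{-3-\gamma}R^{\min\{3-3\gamma,\ 2-\gamma\}},\qquad\text{while}\qquad K_0=D^{3-\gamma}R^{2\gamma-2}.$$
Taking a weighted geometric mean gives
$$\mathrm{cost}\lesssim K_0^{1-\alpha}K_2^\alpha=\varepsilon^\alpha\,(D/R)^{4-\nu-6\alpha}\,R^{\,\nu-\alpha\max\{3\nu-1,\ 5\nu-4\}}.$$
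By the definition of $\alpha$, the last two exponents are nonnegative. So $\mathrm{cost}\lesssim\varepsilon^\alpha$, which completes the proof of Theorem 3. ∎

## D Proof of the Lower Bound (Theorem 1)

Fix any policy. Each argument below concerns rounds $t>n$ for some $n\le1/(4\varepsilon)$. These make up at least half of the $T$ rounds.

### D.1 The Exponent $1/2$

Let $n=\lceil\varepsilon^{-1/2}\rceil$. For a linear combination $\ell$ of point evaluations, apply Lemma 2 with $\psi$ the representer of $\ell$ in $\mathcal H$. Then $\ell\psi=\|\psi\|_{\mathcal H}^2=\mathrm{Var}(\ell g)$, so
$$\mathrm{sd}_t(\ell f_t)^2\ge v\,\mathrm{Var}(\ell g),\qquad v:=\Big(\frac1{\varepsilon n}+\frac n{\sigma^2}\Big)^{-1}\ge c\sqrt\varepsilon.$$

On any finite subset of $\mathcal X$, the posterior covariance thus dominates $vk$. On that subset we may write $f_t=\tilde f+\sqrt v\,g$ in law. Here $\tilde f$ has conditional mean $\mu_t$, and $g$ is independent of $\tilde f$ and of the history. Dividing characteristic functions shows that, unconditionally, $\tilde f$ is centered Gaussian with covariance $(1-v)k$.

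Let $M=\mathbb E\max g>0$. By Jensen's inequality, the expected maximum of $\mu_t$ on the subset is at most $\sqrt{1-v}\,M$. Letting the subsets increase to a dense set gives
$$\mathbb Ef_t(x_t)\le\mathbb E\max\mu_t\le\sqrt{1-v}\,M.$$
Hence $\mathbb E\delta_t(x_t)\ge vM/2\ge c\sqrt\varepsilon$. This settles $\nu\le1$.

### D.2 The Exponents $\nu/(4\nu-2)$ and $\nu/(3\nu-1)$

Let $\nu>1$ and $d'=\min(d,2)$. Set
$$n=\lfloor1/(4\varepsilon)\rfloor,\qquad r=(\varepsilon/L^4)^{1/(2\nu+d'\gamma)},\qquad h=r^\nu L^{-3\nu/\gamma}.$$
Call round $t$ *flat* if $|\nabla f_t(x_t)|\le r^\gamma/L$. Call it *familiar* if at least $r^{-2\nu}$ of the previous $n$ queries lie within $2r$ of $x_t$.

*Nearly optimal rounds are flat.* Suppose that $f_t$ is interior and regular, and that $\delta_t(x_t)\le h$. Moving a distance $h^{1/\nu}$ from $x_t$ along the gradient stays in $\mathcal X$ and gains at most $h$. By regularity,
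$$|\nabla f_t(x_t)|\le3Lh^{\gamma/\nu}\le r^\gamma/L.$$

*Unfamiliar rounds are rarely flat.* Let $\chi(y)=y_1\varphi(y)$ and $\psi=r^\nu\chi((\cdot-x_t)/r)$. Then $\|\psi\|_{\mathcal H}\le C$ and $\partial_1\psi(x_t)=r^\gamma$. On an unfamiliar round, $\sum_{\tau=t-n}^{t-1}\psi(x_\tau)^2\le4$. By Lemma 2, $\mathrm{sd}_t(\partial_1f_t(x_t))\ge cr^\gamma$. The posterior is Gaussian, so
$$\mathbb P(\text{flat and unfamiliar})\le C/L.$$

*Flat rounds are rarely familiar.* If round $t$ is flat and $f_t$ is regular, every query $x_\tau$ within $2r$ of $x_t$ satisfies
$$|\nabla f_t(x_\tau)|\le4Lr^\gamma.\tag{5}$$
Given $x_\tau$ and $f_\tau$, the vector $\nabla f_t(x_\tau)$ is Gaussian with covariance at least $c\varepsilon(t-\tau)I$. The expected number of $\tau\in[t-n,t)$ satisfying (5) is therefore at most
$$\sum_{j=1}^n\min\Big\{1,\Big(\frac{CLr^\gamma}{\sqrt{\varepsilon j}}\Big)^d\Big\}\le\sum_{j=1}^n\Big(\frac{CLr^\gamma}{\sqrt{\varepsilon j}}\Big)^{d'}\le\frac{CL^3r^{d'\gamma}}\varepsilon=\frac CL\,r^{-2\nu}.$$
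By Markov's inequality, $\mathbb P(\text{flat and familiar})\le C/L+\mathrm{negl}$.

Together, the three claims give $\mathbb P(\delta_t(x_t)>h)\ge p_0-C/L\ge p_0/2$. Hence
$$\mathbb E\delta_t(x_t)\gtrsim\varepsilon^{\nu/(2\nu+d'\gamma)}.$$
The exponent equals $\nu/(4\nu-2)$ for $d\ge2$ and $\nu/(3\nu-1)$ for $d=1$.

### D.3 The Exponents $(4-\nu)/6$ and $\nu/(5\nu-4)$

It remains to treat $d=1$ and $4/3\le\nu<2$. Choose
$$(D,s)=\begin{cases}(\varepsilon^{1/6},\ \varepsilon^{1/6}),&\nu\le8/5,\\ (\varepsilon^{1/(5\nu-4)},\ \varepsilon^{\gamma/(5\nu-4)}),&\nu>8/5.\end{cases}$$
In both cases,
$$\varepsilon^{1/4}\le D\le s\le D^\gamma,\qquad s^5D=\varepsilon,\qquad s^2D^{1-\gamma}=\varepsilon^\alpha.$$
For constants $c_3\ge2/\gamma$ and $c_4\ge2$, to be fixed in that order, put
$$n=\lceil s^2/\varepsilon\rceil,\quad D_1=DL^{c_3},\quad\Lambda=D_1^\gamma,\quad\theta=sL^{-c_4},\quad m=\lceil\Lambda/\theta\rceil,\quad h=\theta D/2.$$

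Fix $t>n$. Let $X_i$ be the smallest maximizer of the tilted function $f_t(x)+i\theta x$. The jumps $J_i=X_{i+1}-X_i$ are nonnegative.

Let $\mathcal G$ be the event that:

- $f_t$ is interior and regular, and satisfies the conclusion of Lemma 5;
- $f_\tau-f_t$ is $\Lambda$-Lipschitz for every $\tau\in[t-n,t]$.

Since $L\sqrt{2\varepsilon n}\le2Ls\le\Lambda$, Facts 1 and 2 give $\mathbb P(\mathcal G)\ge p_0/2$.

**Step 1: some small tilt causes a large jump.** On $\mathcal G$, the points $X_0$ and $X_m$ lie in $[1/4,3/4]$. So $f_t'(X_0)=0$ and $f_t'(X_m)=-m\theta\le-\Lambda$. By regularity,
$$\sum_{i=0}^{m-1}J_i\ge D_1(2L)^{-1/\gamma}.\tag{6}$$

Small jumps cannot account for this distance. If $J_i\in(D',2D']$ with $D'$ dyadic, then $X_i$ and $X_{i+1}$ are both $2\theta D'$-optimal for $f_t(x)+i\theta x$. By (2), this has probability at most $L^{c_1}\theta D'^{-\gamma}$, provided $\theta D'\ge\varepsilon$.

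Bound jumps below $\theta D^{1-\gamma}$ trivially, and sum over the dyadic $D'\in[\theta D^{1-\gamma}/2,D]$, all of which meet the proviso. This gives
$$\mathbb E[J_i\mathbf 1\{J_i\le D\}]\le CL^{c_1}\theta D^{1-\gamma}.$$
Since $m\theta\le2\Lambda$,
$$\mathbb E\sum_{i=0}^{m-1}J_i\mathbf 1\{J_i\le D\}\le CL^{c_1-c_3(1-\gamma)}D_1.$$

Fix $c_3$ large enough that, by Markov's inequality, the small jumps reach the right side of (6) with probability at most $1/L$. Then, with probability at least $p_0/4$, the event $\mathcal G$ holds and some jump exceeds $D$. We may therefore fix an index $0\le i<m$ with
$$\mathbb P(\mathcal G,\ J_i>D)\ge\frac{p_0}{4m}.\tag{7}$$

**Step 2: distant queries are costly.** Let $D_2=(20\Lambda/\kappa_0)^{1/\gamma}$. Then $D\le D_2\lesssim D$, with an exponent of $L$ that does not depend on $c_4$.

Suppose that $\mathcal G$ holds and that $F-f_t$ is $10\Lambda$-Lipschitz. The growth condition gives
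$$F(X_0)-F(x)\ge\tfrac12\kappa_0|x-X_0|^\nu\quad\text{for }|x-X_0|\ge D_2.$$
So for any $z$ with $|z-X_0|\le D_2$, all maximizers of $F$ are within $2D_2$ of $z$. Since $\nu<2$, we also have
$$(x-z)^2\le4D_2^2+\frac4{\kappa_0}\big(\max F-F(x)\big)\quad\text{for all }x.\tag{8}$$

**Step 3: the policy cannot detect the tilt.** For a trajectory $\omega=(f_1,\dots,f_t)$, define
$$\Phi(\omega)=\mathbb E_\omega\Big[\delta_t(x_t)+\frac1n\sum_{\tau=t-n}^{t-1}\delta_\tau(x_\tau)\Big],$$
where the expectation is over the noise and the policy when the trajectory is $\omega$. For $z\in D_2\mathbb Z\cap[0,1]$, use the ramp $q_\tau$ of Fact 4 to define
$$\omega^-_\tau(x)=f_\tau(x)+\rho^{t-\tau}(i-1)\theta x,\qquad\omega^{z}_\tau(x)=\omega^-_\tau(x)+3\theta q_\tau(x-z).$$
We claim that, on $\mathcal G\cap\{J_i>D\}$ and for $|z-X_0|\le D_2$,
$$\max\{\Phi(\omega^-),\Phi(\omega^z)\}\ge h/4.\tag{9}$$

In round $t$, the two trajectories have tilts $(i-1)\theta$ and $(i+2)\theta$. Let $\bar x=(X_i+X_{i+1})/2$. Under $\omega^-$, any $x\ge\bar x$ has gap at least $\theta(x-X_i)\ge h$. Under $\omega^z$, any $x<\bar x$ has gap at least $\theta(X_{i+1}-x)\ge h$.

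Suppose that $\Phi(\omega^-)<h/4$. Then $x_t<\bar x$ with probability at least $3/4$ under $\omega^-$.

During $[t-n,t]$, both trajectories differ from $f_t$ by $10\Lambda$-Lipschitz functions, so (8) applies. By the chain rule, the KL divergence between the two laws of the history up to $x_t$ is at most
$$\frac{9\theta^2}{2\sigma^2}\sum_{\tau=t-n}^{t-1}\mathbb E_{\omega^-}(x_\tau-z)^2\le C\theta^2n\Big(D_2^2+\frac h{\kappa_0}\Big)\le L^{C-2c_4}\,\frac{s^5D}\varepsilon=L^{C-2c_4}.$$
Here we used $D^2\le sD$ and $h\le sD$, and $C$ does not depend on $c_4$. Fix $c_4$ so that the divergence is at most $1/2$. By Pinsker's inequality, $x_t<\bar x$ with probability at least $1/4$ under $\omega^z$. This proves (9).

**Step 4: returning to the prior.** Let $A_z$ be the set of trajectories with $\Phi\ge h/4$ whose round-$t$ maximizers all lie within $2D_2$ of $z$. A trajectory belongs to at most five of the sets $A_z$.

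By Steps 2 and 3, the event in (7) implies that $\omega^-\in A_z$ or $\omega^z\in A_z$ for some $z$. For fixed $z$, both shifts are deterministic. By Fact 4, their norms are at most $C\Lambda+C\theta/\sqrt{\varepsilon n}\le1/L$. Lemma 1 gives
$$\frac{p_0}{4m}\le\sum_z\big[\mathbb P(\omega^-\in A_z)+\mathbb P(\omega^z\in A_z)\big]\le30\,\mathbb P(\Phi\ge h/4)+\mathrm{negl}.$$
Therefore
$$\mathbb E\Phi\ge ch/m\gtrsim s^2D^{1-\gamma}=\varepsilon^\alpha.$$

Summing $\mathbb E\Phi$ over $n<t\le T$ counts the regret of each round at most twice. Hence $\mathrm{Reg}_T\gtrsim T\varepsilon^\alpha$, which completes the proof of Theorem 1. ∎
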